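# Thompson Sampling Is Competitive for Every Deterministic Gaussian Process Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares ordinary Thompson sampling with the Bayes-optimal policy in Gaussian process (GP) bandits with deterministic observations. De Freitas, Smola and Zoghi (2012) gave an exponential convergence rate for this problem under smooth stationary priors. Here the prior is arbitrary. For every Gaussian prior on $N$ points and every horizon $T$, we prove that the expected number of suboptimal plays of Thompson sampling is within a factor $O(\ln^7(NT))$ of the best possible. The expected number of evaluations it needs to reach the exact maximizer is within a factor $O(\ln^6 N)$ of the best possible. These bounds have no additive term, lose nothing in accuracy, and hold even against policies that observe arbitrary linear functionals. Run in parallel, the algorithm needs only $O(\ln N)$ rounds. Neither ratio can be lowered below order $\ln N/\ln\ln N$, and for expected improvement and GP-UCB both can be polynomial in $N$.

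## 1 Introduction

Let $f$ be a random function on a set $\mathcal L$ of $N$ points, drawn from a known Gaussian prior. We want to locate
$$x^*=\operatorname*{argmax}_{x\in\mathcal L}f(x)$$
using evaluations of $f$ that are exact but expensive. The set $\mathcal L$ may be a fine lattice in $\mathbb R^d$ or the set of configurations of a solver. Typically $N$ is enormous and only $\ln N$ is moderate.

Since the prior is known, there is a best policy, given by dynamic programming (Močkus, 1975). It can rarely be computed. Practice therefore relies on myopic rules such as expected improvement, GP-UCB (Srinivas et al., 2010) and Thompson sampling (Thompson, 1933). How much these rules lose against the best policy is a basic open question of Bayesian optimization (Frazier, 2018). Vazquez and Bect (2011) point out how little is known even about the average performance that adaptive policies can attain.

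Existing theory mostly gives rates for particular kernels. De Freitas et al. (2012) analyzed a branch and bound algorithm on a finite lattice and obtained regret $O(e^{-\tau t/(\ln t)^{d/4}})$ for smooth stationary priors. Kawaguchi et al. (2015) gave a more practical method with exponential convergence, and Grill et al. (2018) treated Brownian motion. Worst-case rates over Matérn function classes are now known, up to logarithms, for expected improvement (Bull, 2011; Vazquez and Petit, 2026), GP-UCB (Iwazaki, 2025) and Thompson sampling (Wang et al., 2026). Wüthrich et al. (2021) allow general covariances and obtain bounds that are tight for the worst prior. None of these results compares an algorithm with the best policy for an arbitrary given prior.

We make that comparison for Thompson sampling, without modifying the algorithm. For every Gaussian prior we prove the following.

- At every horizon $T$, its expected number of mistakes is $O(\ln^7(NT))$ times that of the best policy (Theorem 5).
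- Its expected number of evaluations until it reaches $x^*$ is $O(\ln^6N)$ times that of the best policy (Theorem 6).
- Suppose some sequential policy reaches regret $\epsilon\ge0$ in $n$ steps with probability $0.99$. Then parallel Thompson sampling reaches regret $O(\epsilon\ln N)$ with probability $0.9$, using $O(n\ln^6N)$ evaluations in $O(\ln N)$ rounds (Theorem 7).

The constants are universal. They do not depend on smoothness, dimension, gaps or the conditioning of the covariance.

The usual objection to Thompson sampling is that it ignores informative points that cannot be optimal (Russo and Van Roy, 2018). Our results show that under a Gaussian prior, with exact observations, such points can save only a polylogarithmic factor in mistakes or evaluations.

The result closest to ours is that of Sellke and Valiant (2026), who proved a conjecture of Guha and Munagala (2014): Thompson sampling makes at most twice as many mistakes as any policy when the arms are *independent*. They allow general priors and noise. We require a Gaussian prior and exact observations, but allow any correlation, which is the feature that makes Bayesian optimization useful. Correlated search is also studied as Pandora's box, where Chawla et al. (2020) compete only with policies that probe in a fixed order. Our competitors are fully adaptive.

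## 2 Gaussian process bandits

### 2.1 Gaussian processes

Let $N\ge2$ and $f\sim\mathcal N(\mu,K)$ on $\mathcal L$, with any mean $\mu$ and any positive semidefinite $K$. We assume only that the maximizer is almost surely unique, which amounts to merging points whose values agree almost surely. Write $f^*=f(x^*)$.

Let $\mathcal F_t$ be generated by the first $t$ points $x_1,\dots,x_t$ and their values, and let $P_t$ and $E_t$ denote conditioning on $\mathcal F_t$. The posterior is Gaussian, with mean $\mu_t(x)$, standard deviation $\sigma_t(x)$ and correlation $\rho_t(x,x')$. We omit the subscript for the prior. Whenever the correlation is defined,
$$\sigma_{t+1}^2(x)=\sigma_t^2(x)\bigl(1-\rho_t(x,x_{t+1})^2\bigr).\tag{1}$$
The posterior law of the maximizer and the regret are
$$\pi_t(x)=P_t(x^*=x),\qquad r_t=f^*-\max_{i\le t}f(x_i),\qquad r_0=\infty .$$

### 2.2 Competing policies

A *measurement* is a value of a fixed measurable Gaussian process that extends $f$. Examples are evaluations of $f$, linear combinations of its values, and derivatives or integrals of an underlying function on a continuous domain. A *competitor* $A$ chooses measurements one at a time, using their past outcomes and independent randomness. We place no limit on its computation.

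If $A$ stops after $n_A\ge1$ measurements, let $y^A$ be the largest value it has obtained by evaluating $f$ on $\mathcal L$, or $-\infty$ if there is none. Its regret is $r^A=f^*-y^A$.

We use the standard fact that conditioning on adaptively chosen Gaussian measurements gives the same posterior as if they had been fixed in advance. Each one lowers the covariance by a positive semidefinite matrix of rank at most one.

### 2.3 The algorithm

> **Algorithm 1: Thompson sampling with batch size $b$**
>
> Repeat the following round:
> 1. Draw $b$ independent functions from the current posterior.
> 2. Evaluate $f$ at the maximizer of each one.
> 3. Update the posterior.

The usual sequential algorithm is the case $b=1$. We number the evaluations consecutively and write $[t]=b\lfloor t/b\rfloor$. Given $\mathcal F_t$, the point $x_{t+1}$ has law $\pi_{[t]}$ and is independent of $f$.

A *mistake* is a step that is not an evaluation at $x^*$. Let $M_T$ and $M_T^A$ count the mistakes of Algorithm 1 and of $A$ in their first $T$ steps.

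Let $\tau$ be the number of distinct points that Algorithm 1 has evaluated when it first evaluates $x^*$. Repeats are not counted, since their values are already known. Let $\tau^A$ be the number of measurements that $A$ has made when it first evaluates $x^*$.

## 3 Analysis

Below, $C$ and $c$ denote positive universal constants. For a horizon $T\ge1$ we put
$$\beta=12\ln(2NT),\qquad \zeta=Ne^{-\beta/2}.$$
Then $\beta\ge\max(16,\,12\ln N)$ and $\zeta\le1/(64NT^2)$. All proofs are in Section 5.

### 3.1 Overlap results

The analysis rests on the mean squared correlation between two plausible maximizers. Proposition 2 shows that when this quantity is small, every competitor has difficulty. Proposition 4 shows that along a run of Thompson sampling it is rarely large.

Fix a cutoff $s\ge0$. The *overlap* of weights $w:\mathcal L\to[0,\infty)$ is
$$\Omega(w)=\sum_{x,x'}w(x)w(x')\chi(x,x'),\qquad
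\chi(x,x')=\begin{cases}\rho(x,x')^2&\text{if }\sigma(x)>s\text{ and }\sigma(x')>s,\\ 1&\text{if }\sigma(x)\le s\text{ and }\sigma(x')\le s,\\ 0&\text{otherwise.}\end{cases}$$
We write $\Omega_t$ and $\chi_t$ for the posterior versions, $w(S)=\sum_{x\in S}w(x)$, and $|w|=w(\mathcal L)$.

The first lemma is a multiplicative anti-concentration bound. Its facet-by-facet proof is in the spirit of Nazarov (2003).

**Lemma 1 (Shift).** *Let $\xi_1,\dots,\xi_k$, with $k\le N$, be jointly Gaussian with mean $0$ and variance $1$. For real numbers $b_i$, put $G=\max_i(\xi_i-b_i)$. Then*
$$P\Bigl(G>\frac1{2\sqrt\beta}\Bigr)\ge\frac{P(G\ge0)-\zeta}{2}.$$

**Proposition 2 (Small overlap is hard).** *Let $y\in[-\infty,\infty)$, and put $\nu(x)=P(x^*=x,\ f^*>y)$ and $p=|\nu|$. For a competitor $A$ with $n_A$ bounded, put*
$$n=E\min(n_A,N),\qquad q=P\Bigl(r^A>\frac{s}{4\sqrt\beta}\Bigr).$$
*Then for all weights $0\le w\le\nu$,*
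$$p\le4q+6\zeta+2(p-|w|)+66\beta^2\sqrt{n\,\Omega(w)}.$$

The proof resamples everything that the competitor has seen. This device comes from the theory of decision trees (O'Donnell et al., 2005; see also Schramm and Steif, 2010).

In the next two statements the points come from Algorithm 1, and $t_0\le T$ is a stopping time whose values are multiples of $b$. An ultrametric is allowed to vanish on distinct points.

**Lemma 3 (Few records).** *Let $u$ be an $\mathcal F_{t_0}$-measurable ultrametric on $\mathcal L$, and put $D_t=\min_{i\le t}u(x^*,x_i)$, with $D_0=\infty$. Call $t\ge t_0$ a record if $D_{t+1}<D_t$. The number $R$ of records satisfies*
$$E_{t_0}R\le2(1+\log_2N)\,P_{t_0}(r_{t_0}>0).$$

**Proposition 4 (The total overlap is small).** *Put $\nu_t(x)=P_t(x^*=x,\ r_t>2\sqrt\beta\,s)$ and $w_t=\min(\nu_t,\pi_{[t]})$, so that $w_t=\nu_t$ when $b=1$. Then*
$$E_{t_0}\sum_{t_0\le t<T}\Omega_t(w_t)\le4\beta^2\,P_{t_0}(r_{t_0}>0)+5\zeta T.$$

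By (1), overlap reduces the variance at $x^*$. Variance potentials of this kind are familiar from correlation rounding (Barak et al., 2011) and randomly pivoted Cholesky factorization (Chen et al., 2025). The difficulty here is that $\ln\sigma_t(x^*)$ has no lower bound. Lemma 3, a relative of the light-edge count of Sleator and Tarjan (1983), shows that only $O(\ln N)$ scales matter. This is what lets us treat the exact maximizer of an arbitrary prior.

### 3.2 Competitive ratios

**Theorem 5 (Mistakes).** *Let $b=1$. For every Gaussian prior, every horizon $T$ and every competitor $A$,*
$$E\,M_T\le C\ln^7(NT)\;E\,M_T^A.$$

**Theorem 6 (Search time).** *Let $b=1$. For every Gaussian prior and every competitor $A$,*
$$E\,\tau\le C\ln^6N\;E\,\tau^A.$$

**Theorem 7 (Regret and parallelism).** *Run Algorithm 1 for $J$ rounds, and let $T=Jb$. For every Gaussian prior, every $\epsilon\ge0$ and every competitor making at most $n$ measurements,*
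$$P(r_T>8\beta\epsilon)\le4P(r^A>\epsilon)+150\beta^3\sqrt{\frac nT}+\sqrt{\frac{2\ln N}{J}}.$$
*When $b=1$, the last term can be omitted.*

A few remarks help to interpret these theorems. First, the algorithm is not told $n$, $\epsilon$ or $T$.

Second, the proof of Theorem 6 still applies if, after $N^2$ draws, the remaining points are evaluated in any order. This gives an $O(\ln^6N)$-approximation to the optimal adaptive search using polynomially many arithmetic operations and Gaussian draws.

Third, the theorems also describe the problem itself. For finding the maximizer, general linear information gains at most a polylogarithmic factor over function values. The same is true of adaptivity beyond $O(\ln N)$ rounds, up to the change in failure probability in Theorem 7.

On a continuous domain, Theorem 7 transfers a rate from any algorithm to Thompson sampling.

**Corollary 8.** *Let $f$ be a GP on $[0,1]^d$ whose paths are almost surely Hölder continuous with some fixed exponent, and let $0<\alpha<1/10$. Suppose that some policy, after $n$ measurements, returns a point with regret at most $\epsilon\in(0,1/2]$ with probability at least $1-\alpha$. Put $\ell=\ln(n/\epsilon)$. Then Thompson sampling on a suitable regular lattice has regret $O(\ell\epsilon)$ after $O(n\ell^6)$ evaluations, with probability at least $1-10\alpha$. Regret is measured against the maximum over $[0,1]^d$, and the constants depend only on the prior and $\alpha$.*

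Polynomial rates are thus inherited up to logarithms, and a rate $e^{-n^a}$ gives a stretched exponential rate with exponent $a/(1+6a)$. For smooth priors this is slower than the rate of de Freitas et al. (2012), but it comes from one untuned algorithm that serves every prior.

### 3.3 Limits

**Proposition 9.** *Each of the following holds for a sequence of Gaussian priors with $N\to\infty$. In items 2 and 3, $b=1$.*

1. *For some $T\le N$, the optimal expected search time and number of mistakes are $O(\ln N)$. Both are at least $N^{1/200}$ for expected improvement, and for GP-UCB with any positive exploration coefficients.*
2. *For some $T\le N$, the ratios in Theorems 5 and 6 are at least $c\ln N/\ln\ln N$, even against competitors that only evaluate $f$.*
3. *For some $\epsilon>0$, with probability tending to one, a single evaluation has regret at most $\epsilon$, while $r_T\ge c\,\epsilon\ln N/\ln\ln N$ at $T=\lfloor\sqrt N\rfloor$.*
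4. *A competitor finds $x^*$ with $1+\log_2N$ measurements and probability at least $1-1/N$. Any policy with $J$ rounds of $b$ evaluations finds it with probability at most $J(3+\log_2b)/\log_2N+1/N$.*

So the accuracy factor in Theorem 7 is sharp for Thompson sampling up to $\ln\ln N$. The number of rounds is optimal up to $\ln\ln N$ among all evaluation policies with polylogarithmic overhead.

## 4 Discussion

De Freitas et al. (2012) argued that removing noise makes GP bandits statistically much easier. Our results show that it also makes planning easier. For mistakes and search time, dynamic programming can beat posterior sampling only by a polylogarithmic factor. The optimistic rules in Proposition 9 have no such guarantee.

Three small examples mark the scope of this conclusion. In them, $\xi$ is standard normal.

*Exact observations are needed.* Take $f=(\gamma\xi,\,-\gamma\xi,\,a\xi-a^2)$ with unit Gaussian noise. Fix $T$, and let $\gamma\to0$ and $a\to\infty$. One look at the third point identifies the best of the other two. Thompson sampling never looks there and makes $T/2$ mistakes in the limit.

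*Some assumption on the prior is needed.* Under a general prior, the value of one poor point can encode the position of a needle among all the others.

*Mistakes cannot be replaced by cumulative regret.* Take $f=(0,\ \xi-a,\ \gamma(\xi-a))$ with $a$ large and $\gamma>0$ tiny. The third point reveals $\xi$ at almost no regret. Thompson sampling can learn $\xi$ only by paying about $a$ at the second point.

We have not determined the sharp ratios. The exponents $6$ and $7$ are unlikely to be optimal, our lower bound has exponent $1$, and our constants are large. It is also open how much of the result survives when the covariance must be estimated from data.

## 5 Proofs

We repeatedly use the bound $P(|\xi|>a)\le e^{-a^2/2}$ for a standard normal $\xi$ and $a\ge0$.

### 5.1 Overlap results

**Proof of Lemma 1.** Write $\xi_i=\langle e_i,\theta\rangle$, with unit vectors $e_i$ and a standard Gaussian vector $\theta$. Put $a=1/(2\sqrt\beta)$. Let $B_i$ be the set of $\theta$ for which $i$ is the smallest index attaining $G$, with $G\ge0$ and $\xi_i\le\sqrt\beta$. Then $\sum_iP(B_i)\ge P(G\ge0)-\zeta$.

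Translation by $ae_i$ raises the $i$th term by $a$ and every other term by at most $a$. So $i$ remains the smallest maximizing index. The sets $B_i+ae_i$ are therefore disjoint and contained in $\{G\ge a\}$. Moreover,
$$P(B_i+ae_i)=E\bigl[1_{B_i}e^{-a\xi_i-a^2/2}\bigr]\ge e^{-5/8}P(B_i)\ge\tfrac12P(B_i).$$
Sum over $i$, and note that $P(G=a)=0$. ∎

**Proof of Proposition 2.**

*Step 1: resampling.* Let $Z$ be the transcript of $A$, including its internal randomness. Given $Z$, we have $f\sim\mathcal N(\mu_Z,K-Q)$, where $Q$ depends on $Z$, satisfies $0\preceq Q\preceq K$, and has rank at most $\min(n_A,N)$. Given $Z$, draw $h\sim\mathcal N(0,Q)$ independently of $f$, and set
$$\tilde f=f-\mu_Z+\mu+h.$$
The conditional law of $\tilde f$ given $Z$ is $\mathcal N(\mu,K)$. Hence $\tilde f$ has the prior law and is independent of $Z$.

*Step 2: $f$ is nearly as large as $\tilde f$ where $A$ has learned little.* Define the $Z$-measurable set
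$$S=\Bigl\{x:\ \sigma(x)>s,\quad Q(x,x)\le\frac{\sigma^2(x)}{32\beta^2}\Bigr\}.$$
Fix $x$ with $\sigma(x)>s$, and fix $\lambda>0$. Conditioning on $Z$ in the identity $E\exp\{-\lambda(f(x)-\mu(x))-\lambda^2\sigma^2(x)/2\}=1$ gives
$$E\exp\{-\lambda(\mu_Z(x)-\mu(x))-\lambda^2Q(x,x)/2\}=1.$$
Since $E[e^{\lambda h(x)}\mid Z]=e^{\lambda^2Q(x,x)/2}$, it follows that
$$E\exp\{\lambda(\tilde f(x)-f(x))-\lambda^2Q(x,x)\}=1.$$
Take $\lambda=4\beta^{3/2}/\sigma(x)$. If $x\in S$ and $\tilde f(x)-f(x)>\sigma(x)/(4\sqrt\beta)$, the exponent exceeds $\beta-\beta/2$. By Markov's inequality and a union bound, with probability at least $1-\zeta$,
$$f(x)\ge\tilde f(x)-\frac{\sigma(x)}{4\sqrt\beta}\qquad\text{for all }x\in S.\tag{2}$$

*Step 3: $A$ misses a better point.* If (2) holds and some $x\in S$ has $\tilde f(x)>y^A+\sigma(x)/(2\sqrt\beta)$, then $r^A>s/(4\sqrt\beta)$.

Given $Z$, both $S$ and $y^A$ are fixed. Apply Lemma 1 to the standardized values of $\tilde f$ on $S$, with $b_x=(y^A-\mu(x))/\sigma(x)$. The cases $S=\varnothing$ and $y^A=-\infty$ are trivial. We obtain
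$$q\ge\tfrac12P\bigl(\exists x\in S:\ \tilde f(x)\ge y^A\bigr)-\tfrac32\zeta.$$
Let $\tilde f^*=\max\tilde f$. As $\tilde f$ is independent of $S$,
$$P\bigl(\exists x\in S:\ \tilde f(x)\ge y^A\bigr)\ge P(\tilde f^*>y,\ \tilde f^*\ge y^A)-E\,\nu(S^c).$$
Now $y^A\le f^*$, and $y^A$ is independent of $\tilde f$. If $F_1,F_2$ are independent copies of $f^*$, then
$$P(\tilde f^*>y,\ \tilde f^*\ge y^A)\ge P(F_1>y,\ F_1\ge F_2)\ge\tfrac12P(\max(F_1,F_2)>y)\ge\tfrac p2.$$
Combining the last three displays gives
$$p\le4q+6\zeta+2E\,\nu(S^c).\tag{3}$$

*Step 4: $S$ carries most of the weight.* Let $W$ be diagonal, with entry $\sqrt{w(x)}/\sigma(x)$ if $\sigma(x)>s$ and $0$ otherwise. By the definition of $S$,
$$\nu(S^c)\le(p-|w|)+w(\{\sigma\le s\})+32\beta^2\operatorname{tr}(WQW).$$
With $\|\cdot\|_F$ the Frobenius norm, we have $\Omega(w)=w(\{\sigma\le s\})^2+\|WKW\|_F^2$. Since $0\preceq WQW\preceq WKW$,
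$$\operatorname{tr}(WQW)\le\sqrt{\operatorname{rank}Q}\;\|WQW\|_F\le\sqrt{\operatorname{rank}Q\cdot\Omega(w)}.$$
By Jensen's inequality and $n\ge1$, we get $E\,\nu(S^c)\le(p-|w|)+33\beta^2\sqrt{n\,\Omega(w)}$. Substitute this in (3). ∎

**Proof of Lemma 3.** Put $B_t(x)=\{z:u(x,z)<\min_{i\le t}u(x,x_i)\}$. These sets shrink with $t$, and $t$ is a record exactly when $x_{t+1}\in B_t(x^*)$. Call a record *halving* if $|B_{t+1}(x^*)|\le|B_t(x^*)|/2$. There are at most $1+\log_2N$ halving records. There are none if $r_{t_0}=0$, because $B_{t_0}(x^*)$ is then empty.

Suppose $x'\in B_t(x)$. The ultrametric inequality gives $u(x',x_i)=u(x,x_i)$ for all $i\le t$, and hence $B_t(x')=B_t(x)\ni x$. So both values $(x,x')$ and $(x',x)$ of the pair $(x^*,x_{t+1})$ produce a record. The resulting sets $B_{t+1}(x^*)$ are
$$\{z:u(x,z)<u(x,x')\}\qquad\text{and}\qquad\{z:u(x',z)<u(x,x')\}.$$
These are disjoint subsets of $B_t(x)$, so at least one of the two records is halving.

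Given $\mathcal F_{[t]}$ and the locations $x_1,\dots,x_t$, the points $x^*$ and $x_{t+1}$ are independent with the same law $\pi_{[t]}$. Thus a record at time $t$ is at most twice as likely as a halving record. Sum over $t$. ∎

**Proof of Proposition 4.** We work conditionally on $\mathcal F_{t_0}$ and write $\epsilon=2\sqrt\beta\,s$.

*Step 1: notation and good events.* Let $d(x,x')$ be the posterior standard deviation of $f(x)-f(x')$ at time $t_0$. Let $u(x,x')$ be the minimum, over chains from $x$ to $x'$ in $\mathcal L$, of the largest $d$-length of a step. Then $u$ is an ultrametric and $u\le d\le Nu$. Define $D_t$ and $R$ as in Lemma 3.

Put $\eta=\zeta/N^2$ and
$$G=\{|f(x)-f(x')|\ge\eta\,d(x,x')\ \text{ for all }x,x'\},\qquad G_t=\{|f-\mu_t|\le\sqrt\beta\,\sigma_t\ \text{ on }\mathcal L\}.$$
The bound on the Gaussian density gives $P_{t_0}(G^c)\le\binom N2\eta\le\zeta/2$. Also $P_t(G_t^c)\le\zeta$.

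Following de Freitas et al. (2012), define the relevant set
$$\mathcal R_t=\Bigl\{x:\ \mu_t(x)+\sqrt\beta\,\sigma_t(x)\ge\max_{\mathcal L}\bigl(\mu_t-\sqrt\beta\,\sigma_t\bigr)\Bigr\}.$$
On $G_t$ it contains $x^*$, so $w_t(\mathcal R_t^c)\le\zeta$. Any two relevant points have intersecting confidence intervals. Hence on $G_t$,
$$|f(x)-f(x')|\le4\sqrt\beta\,\max\{\sigma_t(x),\sigma_t(x')\}\qquad\text{for }x,x'\in\mathcal R_t.\tag{4}$$

*Step 2: symmetry.* Call an ordered pair $(x,x')$ of relevant points

- *low* if $\sigma_t(x),\sigma_t(x')\le s$ and $\mu_t(x')\ge\mu_t(x)$;
- *high* if $\sigma_t(x)\ge\sigma_t(x')>s$.

Every relevant pair with $\chi_t>0$ is low or high in at least one of its two orders. Therefore
$$\Omega_t(w_t)\le2\zeta+2\sum_{(x,x')\text{ low or high}}\nu_t(x)\,\pi_{[t]}(x')\,\chi_t(x,x').$$
Here $\nu_t(x)\pi_{[t]}(x')=P_t(x^*=x,\ x_{t+1}=x',\ r_t>\epsilon)$.

Let $I$ be the set of times $t\in[t_0,T)$ at which $r_t>\epsilon$, the pair $(x^*,x_{t+1})$ is low or high, and $G\cap G_t$ holds. Since $\chi_t\le1$,
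$$E_{t_0}\sum_{t_0\le t<T}\Omega_t(w_t)\le5\zeta T+2E_{t_0}\sum_{t\in I}\chi_t(x^*,x_{t+1}).\tag{5}$$

*Step 3: a bound along each path.* If $t\in I$ has a low pair, then
$$f(x_{t+1})\ge\mu_t(x^*)-\sqrt\beta\,s\ge f^*-\epsilon.$$
So $r_{t+1}\le\epsilon$, and there is at most one such time. Records contribute at most $R$ to the sum in (5).

Consider a time $t\in I$ that has a high pair and is not a record. By $G$ and (4),
$$D_t\le u(x^*,x_{t+1})\le d(x^*,x_{t+1})\le4\sqrt\beta\,\sigma_t(x^*)/\eta.$$
On the other hand, $f(x_i)$ is known for $i\le t$, so $\sigma_t(x^*)\le\min_{i\le t}d(x^*,x_i)\le ND_t$. As $\sigma_t(x^*)>0$, we conclude that
$$0<\frac{\eta D_t}{4\sqrt\beta}\le\sigma_t(x^*)\le ND_t.\tag{6}$$

Group these times by the value of $D_t$. There are at most $1+R$ groups. By (1), each such time satisfies
$$\chi_t(x^*,x_{t+1})\le\ln\frac{\sigma_t^2(x^*)}{\sigma_{t+1}^2(x^*)}.$$
Within a group, bound the last term by $1$ and telescope the others, using (6) and the fact that $\sigma_t(x^*)$ is nonincreasing. The group contributes at most
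$$1+2\ln\frac{4\sqrt\beta\,N}{\eta}=1+\ln(16\beta)+4\ln N+\beta\le2\beta-1.$$

The sum in (5) is therefore at most $2\beta(1+R)$, and it vanishes if $r_{t_0}=0$. By Lemma 3, its expectation is at most
$$2\beta(3+2\log_2N)\,P_{t_0}(r_{t_0}>0)\le2\beta^2P_{t_0}(r_{t_0}>0).$$
With (5), this proves the proposition. ∎

### 5.2 Competitive ratios

We run $A$ and Algorithm 1 on the same $f$, with independent randomness and no exchange of data. Conditionally on $\mathcal F_t$, the policy $A$ is a competitor for the Gaussian posterior. So Proposition 2 applies at every time $t$.

For Theorems 5 and 6 we take $s=0$ and write
$$p_t=P_t(r_t>0),\qquad q_t=P_t(r^A>0),\qquad\Omega_t=\Omega_t(\nu_t).$$
Let $n_t\ge E_t\min(n_A,N)$. Proposition 2, with $y=\max_{i\le t}f(x_i)$ and $w=\nu_t$, gives $p_t\le4q_t+6\zeta+66\beta^2\sqrt{n_t\Omega_t}$. Multiply by $p_t$ and use $2ab\le a^2+b^2$ on the last term. With $C_0=66^2$, this yields
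$$p_t^2\le8p_tq_t+12\zeta p_t+C_0\beta^4n_t\Omega_t.\tag{7}$$

**Proof of Theorem 5.** Put $m=E\,M_T^A$.

*Step 1: a bound with an additive term.* Run $A$ for $T$ steps and skip repeated measurements. Then $n_A\le1+M_T^A$. If $A$ never evaluates $x^*$ it makes $T$ mistakes, so $Eq_t\le m/T$. The process $n_t=E_t\min(n_A,N)$ is a martingale with values in $[1,N]$, and $n_0\le1+m$.

Dividing (7) by $p_t$ when $p_t\ge1/T$, and using $12\zeta\le1/T$, we have in all cases
$$p_t\le\frac1T+8q_t+C_0\beta^4\,\frac{n_t}{p_t}\,\Omega_t\,1\{p_t\ge1/T\}.\tag{8}$$

Divide the times $t<T$ with $p_t\ge1/T$ into classes according to the integer $i$ with $2^i\le n_t/p_t<2^{i+1}$. There are at most $\log_2(2NT)\le\beta$ possible classes. Let $t_i$ be the first time in class $i$, or $T$ if there is none.

On $\{t_i<T\}$ we have $5\zeta T\le1/T\le p_{t_i}$. Proposition 4 then gives $E_{t_i}\sum_{t_i\le t<T}\Omega_t\le5\beta^2p_{t_i}$. By optional stopping,
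$$E\sum_{t\in\text{class }i}\frac{n_t}{p_t}\Omega_t\le2^{i+1}\cdot5\beta^2\,E\bigl[p_{t_i}1\{t_i<T\}\bigr]\le10\beta^2E\,n_{t_i}=10\beta^2n_0.$$
Summing (8) now gives
$$\sum_{t<T}Ep_t\le1+8m+10C_0\beta^7(1+m).$$

For $t\ge1$, each of $x^*$ and $x_{t+1}$ differs from the best evaluated point with conditional probability $p_t$. So step $t+1$ is a mistake with conditional probability at most $2p_t$. This also holds for $t=0$, where $p_0=1$. Hence, for every Gaussian prior and every competitor,
$$E\,M_T\le\Gamma(1+m),\qquad\Gamma=C\beta^7\ge1.\tag{9}$$

*Step 2: removing the additive term.* By fixing its internal randomness at a favourable value, we may take $A$ deterministic. If $m\ge1$, then (9) suffices.

Suppose $m<1$. The first step of $A$ is then an evaluation at some point $z$, and $1-\pi_0(z)\le m$. The first point $x_1$ of Algorithm 1 is independent of $f$. After that step, the algorithm is Thompson sampling for the posterior, to which (9) applies.

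The event $x_1\ne z$ has probability at most $m$. Given this event, averaging (9) over the first observation bounds the expected number of mistakes by $1+\Gamma(1+m)\le1+2\Gamma$.

On the event $x_1=z$, condition on $f(z)$ and put $m'=E[M_T^A\mid f(z)]$. Given $f(z)$, there are two cases.

- The competitor evaluates $z$ at all $T$ steps. Then $m'=Tp_1$. Since $p_t$ is a supermartingale, Algorithm 1 makes at most $2Tp_1=2m'$ mistakes in conditional expectation.
- The competitor makes some other measurement. It then makes at least one mistake, so $m'\ge1$. By (9), Algorithm 1 makes at most $1+\Gamma(1+m')\le(1+2\Gamma)m'$ mistakes in conditional expectation.

Since $Em'=m$, we obtain $E\,M_T\le2(1+2\Gamma)m$. Finally, $\beta\le24\ln(NT)$. ∎

**Proof of Theorem 6.** Assume $E\tau^A<\infty$. Take $T=N^2$, so that $\beta\le48\ln N$. Let $k_t$ be the number of distinct points among $x_1,\dots,x_t$.

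Given $\mathcal F_t$, the event $k_{t+1}>k_t$ has probability $p_t$ and is independent of $f$ and of the run of $A$. Thus $\sum_tEp_t\le N$. Since $Ep_t$ is nonincreasing, $P(r_T>0)\le1/N$. Also $\tau=\sum_t1\{r_t>0,\ k_{t+1}>k_t\}\le N$. Therefore
$$E\tau\le1+\sum_{t<T}Ep_t^2.\tag{10}$$

Let $\Lambda=\lceil8C_0\beta^6\rceil$. At time $t$, apply (7) to $A$ stopped after $n_t=1+\lfloor k_t/\Lambda\rfloor$ measurements. Then $q_t=P_t(\tau^A>n_t)$. By the conditional independence above,
$$\sum_{t<T}E[p_tq_t]=E\,\#\{t<T:\ k_{t+1}>k_t,\ n_t<\tau^A\}\le\Lambda\,E\tau^A.$$

For $0\le j\le N$, let $t_j$ be the first time at which $k_t\ge j\Lambda$, capped at $T$. For $t<T$ we have $n_t=\#\{j:t_j\le t\}$. The event $\{t_j<T,\ r_{t_j}>0\}$ implies $\tau>j\Lambda$. Applying Proposition 4 at each $t_j$ gives
$$E\sum_{t<T}n_t\Omega_t\le\sum_{j=0}^N\bigl(4\beta^2P(\tau>j\Lambda)+5\zeta T\bigr)\le5\beta^2+\frac{4\beta^2}{\Lambda}E\tau.$$

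Substituting these two bounds into (7) and (10),
$$E\tau\le2+8\Lambda\,E\tau^A+5C_0\beta^6+\tfrac12E\tau.$$
Since $E\tau\le N<\infty$ and $\tau^A\ge1$, the theorem follows. ∎

**Proof of Theorem 7.** Take $s=4\sqrt\beta\,\epsilon$, so that $2\sqrt\beta\,s=8\beta\epsilon$. Let $\nu_t$ and $w_t$ be as in Proposition 4, and put $p_t=|\nu_t|$. Let $V_t$ be the total variation distance between $\pi_t$ and $\pi_{[t]}$. Since $\nu_t\le\pi_t$, we have $p_t-|w_t|\le V_t$.

Proposition 2, with $y=\max_{i\le t}f(x_i)+8\beta\epsilon$, gives
$$p_t\le4P_t(r^A>\epsilon)+6\zeta+2V_t+66\beta^2\sqrt{n\,\Omega_t(w_t)}.$$
Take expectations and average over $t<T$. Each $Ep_t$ is at least $P(r_T>8\beta\epsilon)$. By Proposition 4 with $t_0=0$, we have $E\sum_{t<T}\Omega_t(w_t)\le5\beta^2$. Jensen's inequality then yields
$$P(r_T>8\beta\epsilon)\le4P(r^A>\epsilon)+150\beta^3\sqrt{\frac nT}+\frac2T\sum_{t<T}EV_t.$$

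If $b=1$, then $V_t=0$. In general, let $H_t$ be the expected entropy of $\pi_t$. This sequence is nonnegative and nonincreasing, with $H_0\le\ln N$. Since $\pi_t$ is a martingale,
$$E\,\mathrm{KL}(\pi_t\,\|\,\pi_{[t]})=H_{[t]}-H_t\le H_{[t]}-H_{[t]+b}.$$
These divergences sum to at most $b\ln N$ over $t<T$. By the inequalities of Pinsker and Jensen, $T^{-1}\sum_{t<T}EV_t\le\sqrt{\ln N/(2J)}$. ∎

**Proof of Corollary 8.** Choose a Hölder constant that is valid with probability at least $1-\alpha$. On that event, a regular lattice with $\ln N=O(\ln(1/\epsilon))$ is fine enough that rounding to it changes $f$ by at most $\epsilon$.

Let $A$ run the given policy and then evaluate the lattice point nearest to its answer. It makes $n+1$ measurements, and $P(r^A>2\epsilon)\le2\alpha$. Apply Theorem 7 with $b=1$ and $T$ a sufficiently large multiple of $n\ell^6$. Then $\beta=O(\ell)$ and $P(r_T>16\beta\epsilon)\le9\alpha$. With probability at least $1-\alpha$, the lattice maximum is within $\epsilon$ of the maximum over the cube. ∎

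### 5.3 Limits

**Proof of Proposition 9.** All size parameters are taken large.

*Item 1.* Let $\xi$ be standard Gaussian in $\mathbb R^D$, and put $f(v)=\langle v,\xi\rangle/\sqrt D$ for $v\in\{\pm1\}^D$. Add $M=\lfloor e^{D/200}\rfloor$ independent decoy points with law $\mathcal N(0,9)$, and let $T=M$.

The maximum over the cube is $\|\xi\|_1/\sqrt D$. This is a $1$-Lipschitz function of $\xi$ with mean $\sqrt{2D/\pi}$. By Gaussian concentration, it is at most $\sqrt D/2$ with probability at most $e^{-D/25}$. Some decoy exceeds $\sqrt D/2$ with probability at most $Me^{-D/72}$. So $x^*$ is a decoy with probability $o(1/M)$.

Evaluating $D$ linearly independent cube points reveals $\xi$, and hence the best cube point. Evaluating that point and then the decoys gives expected search time at most $D+2$. Repeating that point instead gives at most $D+1$ expected mistakes.

Among points of equal posterior mean, expected improvement and GP-UCB strictly prefer the larger standard deviation. They therefore choose no cube point while an unevaluated decoy remains. Both expected costs are at least $M/2\ge N^{1/200}$.

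*Item 2.* Let $M$ be a power of two, and let $k$ be the largest power of two not exceeding $\ln M/(8\ln\ln M)$. Take $M$ independent standard normal values, split them into groups of size $k$, and add the group averages as further points. Let $T=M$.

An average is almost surely not the maximum. Thompson sampling therefore visits the original points in uniformly random order, so $E\tau=(M+1)/2$ and $E\,M_T\ge(M-1)/2$.

Put $h=\frac12\sqrt{\ln M}$, so that $e^{-h^2/(2k)}\le1/\ln M$. A competitor evaluates all the averages, and then every member of each group whose sum is at least $h$. This takes at most $M/k+M/\ln M$ evaluations in expectation.

We have $P(f^*<2h)\le1/\ln M$. Given $x^*$ and a value $f^*\ge2h$, the other members of its group are independent standard normals conditioned to lie below $f^*$. Their joint density is at most twice the unconditioned one. So their sum is below $-h$ with probability at most $2/\ln M$.

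Thus the competitor misses $x^*$ with probability at most $3/\ln M$. It then evaluates all remaining points for the search problem, or repeats its best point for the mistake problem. In both cases its expected cost is $O(M\ln\ln M/\ln M)$.

*Item 3.* Take $M=N-1$ independent standard normal values and one point of constant value $a$. Choose $a$ so that $\bar\Phi(a)=2\ln M/M$, where $\bar\Phi$ is the normal tail function. Then $a\sim\sqrt{2\ln M}$. Put $\epsilon=2\ln\ln M/a$. Since $\bar\Phi(a+\epsilon)\le e^{-a\epsilon}\bar\Phi(a)$, the constant point has regret at most $\epsilon$ with probability at least $1-2/\ln M$.

In each of the first $T=\lfloor\sqrt N\rfloor$ steps, Thompson sampling chooses the constant point with probability at most $(1-\bar\Phi(a))^{M-T}\le1/M$. With probability tending to one, it therefore sees only at most $T$ fresh standard normal values. Their maximum is at most $(1+o(1))\sqrt{\ln M}$, whereas $f^*\ge a$. Hence $r_T\ge0.4\sqrt{\ln M}$ with probability tending to one.

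*Item 4.* On $\mathcal L=\{\pm1\}^D$, let
$$f(x)=\sum_{k=1}^D\gamma^k\,x_k\,\xi(x_1,\dots,x_{k-1}),$$
where the $\xi(\cdot)$ are independent standard normals indexed by prefixes. Define $z$ recursively by $z_k=\operatorname{sign}\xi(z_1,\dots,z_{k-1})$. For sufficiently small $\gamma>0$, we have $P(x^*=z)\ge1-1/N$. A competitor finds $z$ with $D$ measurements and then evaluates it.

For the lower bound, reveal to the policy $\xi(\varnothing)$ and the variables on all prefixes of its evaluated points. Let $k$ be the length of the longest prefix that an evaluated point shares with $z$, with $k=0$ initially. Given the revealed data, $z_{k+2},\dots,z_D$ are independent uniform signs.

A round of $b$ evaluations therefore raises $k$ by at least $1+j$ with probability at most $b2^{-j}$. The expected increase is at most $3+\log_2b$. By Markov's inequality, $k$ reaches $D=\log_2N$ within $J$ rounds with probability at most $J(3+\log_2b)/D$. Adding $P(x^*\ne z)\le1/N$ completes the proof. ∎
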